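# Note on the Number of Components Needed for Consistency of the Maximum Likelihood Estimate of a Mixture

Claude

*Autonomous unpublished manuscript*

Redner's consistency theorems require an integrable log envelope. For component densities that are continuous in the parameter, vanish at infinity and have a finite envelope, we show that integrability can be traded for additional mixture components. One condition is given for growing order, and one for fixed order in Vapnik–Chervonenkis families. Apart from a boundary case of the first, neither can be improved in terms of the distribution of the envelope. For normal location mixtures with power-law mixing densities of infinite variance, a necessary and sufficient condition on the order is obtained.

*Key words and phrases.* Consistency, envelope, heavy tails, maximum likelihood estimation, mixture densities.

## 1. Introduction

Wald [17] proved consistency of the maximum likelihood estimate under an integrability condition. Redner [14] carried the proof over to nonidentifiable models, and in particular to finite mixtures. Pfanzagl [13] dispensed with integrability when the number of components is unrestricted. His argument mixes the estimate with the true distribution and therefore, as Chen [4, Section 2.3] points out, does not apply to mixtures of a given order. In this note we ask how many components are needed when integrability fails.

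Let $f(x,\theta)$, $\theta\in\Omega$, be jointly measurable probability densities with respect to a $\sigma$-finite measure $\mu$. For a finite measure $G$ on $\Omega$ write $g_G=\int f(\cdot,\theta)\,dG(\theta)$. The observations $X_1,X_2,\dots$ are independent, with density $g_0=g_{G_0}$ and law $P$. Let $m_0$ be the number of atoms of $G_0$ if its support is finite, and $m_0=\infty$ otherwise. The following assumptions are in force throughout.

**ASSUMPTION 1.** $\Omega$ is a metric space whose closed balls are compact.

**ASSUMPTION 2.** For each $\theta$, $f(x,\theta')\to f(x,\theta)$ as $\theta'\to\theta$, outside a $P$-null set which may depend on $\theta$.

**ASSUMPTION 3.** Outside a $P$-null set, $f(x,\theta)\to0$ as $\theta$ leaves every compact set.

**ASSUMPTION 4.** The suprema of $f(x,\cdot)$ over small closed balls, and outside large balls about a fixed point, are measurable. The envelope $F(x)=\sup_\theta f(x,\theta)$ is finite $P$-almost everywhere.

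Let $M_m$ be the set of mixing distributions with at most $m$ support points, and let $\ell_n(G)=\sum_{i\le n}\log g_G(X_i)$. A *maximum likelihood estimate of order* $m_n$ is any $\hat G_n\in M_{m_n}$ such that, with probability one,
$$\ell_n(\hat G_n)\ge\sup_{G\in M_{m_n}}\ell_n(G)-o(n).$$
Its density is denoted by $\hat g_n$. It is *strongly consistent* if
$$\rho^2(\hat g_n,g_0)=\int(\sqrt{\hat g_n}-\sqrt{g_0})^2\,d\mu\to0$$
with probability one. We show in Section 2 that this gives convergence in the quotient topology.

Up to the treatment of null sets, the known results are as follows.

**THEOREM 1** (Wald; Kiefer and Wolfowitz [8]; Redner). *If $m_n=m\ge m_0$ is fixed and $E\log(F/g_0)<\infty$, the estimate is strongly consistent.*

**THEOREM 2** (Pfanzagl). *The estimate obtained by maximizing over all mixing distributions is strongly consistent.*

The hypotheses of Theorem 4 of [14] imply those of Theorem 1 with $m=1$. The hypotheses of Theorem 5 of [14] imply them once $\Omega$ is reduced to a compact set.

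The usual way to weaken integrability is to take envelopes over blocks of $k$ observations (Perlman [12]; recently Reverbel and Segers [15]). This gains nothing when $m>m_0$. Indeed, the mixtures $\frac12g_0+\frac12f(\cdot,\theta)$ show that the log envelope of a block is at least $\log(F/g_0)(X_1)-k\log2$.

Our main result, Theorem 3, counts the components that extreme observations can occupy and asks only that enough others remain. For $m_0<\infty$ and $Y=\log(F/g_0)$ it has the following consequences.

- An order $m_n\to\infty$ with $m_n/E\min(Y,n)\to\infty$ suffices. An order proportional to $n$ suffices for every $G_0$, finite or not (Theorem 4).
- For continuous Vapnik–Chervonenkis families, the fixed order $m_0+r$ suffices if $\int_0^\infty y^rP(Y>y)^{r+1}dy<\infty$ (Theorem 5). For $r=0$ this is Wald's condition, and each surplus component weakens it strictly.

Theorem 6 gives matching counterexamples, and Section 4 treats heavy-tailed normal mixtures.

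That an outlier can capture a component is known from Hennig [7]. Blanchard, Jaffe and Zhivotovskiy [3] show that the same effect makes $k$-means with fixed $k$ inconsistent under heavy tails. Infinite envelopes, such as that of the normal location-scale family [16], are a different obstacle and are not considered here.

## 2. An extension of Redner's theorems

Fix a finitely supported mixing distribution $Q$ with density $q$. With $0/0=0$, put
$$u(x,\theta)=\log^+\frac{f(x,\theta)}{q(x)},\qquad Y(x)=\sup_\theta u(x,\theta),\qquad Y_i=Y(X_i).$$
Thus $Y=\log(F/q)\in[0,\infty]$ $P$-almost everywhere.

Given $\lambda>0$ and $t\ge0$, call a set $I\subset\{i\le n:Y_i>t\}$ *heavy* if $\sum_{i\in I}u(X_i,\theta)>\lambda n$ for some $\theta$. Let $r_n(\lambda,t)$ be the largest number of disjoint heavy sets. The word "eventually" will mean "for all large $n$, with probability one."

**THEOREM 3.** *Under Assumptions 1–4, every maximum likelihood estimate of order $m_n$ is strongly consistent in each of the following cases.*

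(a) *$m_0<\infty$, $Q=G_0$, and for each $\lambda>0$ there is a $t$ such that eventually $m_n-r_n(\lambda,t)\ge m_0$.*

(b) *For some $Q$, and for each $\lambda>0$, there is a $t$ such that $m_n-r_n(\lambda,t)\to\infty$ with probability one.*

We need two lemmas. The first is a form of Pfanzagl's mixing argument in which the estimate may be replaced by another measure before it is mixed.

**LEMMA 1.** *Let $0<\delta\le1/4$. There are a set $B$ with $P(B^c)\le\delta$ and a finitely supported mixing distribution $Q_\delta$, equal to $G_0$ if $m_0<\infty$, for which the following holds with probability one.*

*Let $G_n$ be mixing distributions with $\ell_n(G_n)>-\infty$, and let $H_n$ be measures of mass at most $2$. Denote their densities by $g_n$ and $h_n$, and put*
$$G_n'=\delta H_n+(1-\delta H_n(\Omega))Q_\delta .$$
*If $\ell_n(G_n)\ge\ell_n(G_n')-o(n)$, then*
$$\limsup_n\rho^2(g_n,g_0)\le\omega(\delta)+\limsup_n\frac1n\sum_{i\le n,\ X_i\notin B}\log^+\frac{g_n(X_i)}{2h_n(X_i)},\tag{1}$$
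*where $\omega(\delta)=8\delta+\delta\log(2/\delta)$.*

PROOF. If $m_0=\infty$, draw $\theta_1,\theta_2,\dots$ independently from $G_0$. By the strong law and Fubini's theorem, some realization has $k^{-1}\sum_{j\le k}f(\cdot,\theta_j)\to g_0$ $P$-almost everywhere. So in all cases we can choose $Q_\delta$ with density $q_\delta\ge(1-\delta)g_0$ outside a set of probability $\delta/2$. Take
$$B=\{g_0>0,\ q_\delta\ge(1-\delta)g_0,\ F\le Kg_0\},$$
with $K$ so large that $P(B^c)\le\delta$.

Write $R_G=1_Bg_G/g_0$, write $R_\theta$ when $G$ is the unit mass at $\theta$, and let $P_n$ be the empirical measure. We claim that with probability one
$$\limsup_n\ \sup_G\,(P_n-P)\sqrt{R_G}\le0,\tag{2}$$
the supremum being over all mixing distributions.

Let $\bar\Omega=\Omega\cup\{\infty\}$ be the one-point compactification, with $f(\cdot,\infty)=0$, and let $\eta>0$. By Assumptions 2–4 and bounded convergence, each point of $\bar\Omega$ has a neighborhood $U$ such that $v_U=\sup_{\theta\in U}R_\theta$ satisfies $E(v_U-R_\theta)\le\eta$ for all $\theta\in U$. Cover $\bar\Omega$ by the interiors of finitely many such sets $U_1,\dots,U_N$, and choose a Borel partition with $V_l\subset U_l$.

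In the function $\sum_lG(V_l)v_{U_l}$, round each coefficient up to a multiple of $\eta/(NK)$. This produces a bounded function $v\ge R_G$ with $E(v-R_G)\le2\eta$, and only finitely many functions $v$ arise as $G$ varies. Since
$$P_n\sqrt{R_G}\le P_n\sqrt v\qquad\text{and}\qquad E\sqrt v\le E\sqrt{R_G}+\sqrt{2\eta},$$
the strong law proves (2).

The density $g_n'$ of $G_n'$ is at least $(1-2\delta)q_\delta$, and also at least $\delta h_n$. Using $\log z\le2(\sqrt z-1)$, we obtain
$$\log\frac{g_n}{g_n'}\le2\big(\sqrt{R_{G_n}}-1\big)+6\delta\ \text{ on }B,\qquad
\log\frac{g_n}{g_n'}\le\log\frac2\delta+\log^+\frac{g_n}{2h_n}\ \text{ on }B^c .$$
Average these inequalities over the sample. The left side is at least $-o(1)$. By (2),
$$2P_n\big(\sqrt{R_{G_n}}-1_B\big)\le-\rho^2(g_n,g_0)+2\delta+o(1).$$
This gives (1). ∎

The second lemma is deterministic, so that $Q$ may depend on the sample. It finds components that can be deleted cheaply.

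**LEMMA 2.** *Let $G=\sum_{j=1}^m\alpha_j\delta_{\theta_j}$, with zero weights allowed, have a density $g$ that is positive at $X_1,\dots,X_n$. Let $D\subset\{1,\dots,m\}$, and suppose that*
$$s=m-r_n(\lambda,t)-|D|\ge k\ge1 .$$
*Then there is a set $J$ of $k$ labels, disjoint from $D$, such that the density $h$ of $H=Q+\sum_{j\notin J}\alpha_j\delta_{\theta_j}$ satisfies, for every $I\subset\{1,\dots,n\}$,*
$$\sum_{i\in I}\log^+\frac{g(X_i)}{2h(X_i)}\le k\lambda n+(t+\log k)\min\Big(|I|,\frac{2kn}{s}\Big).\tag{3}$$

PROOF. For each $i$ choose a label $j(i)$ maximizing $\alpha_jf(X_i,\theta_j)$. Call $j$ *captured* if
$$\sum_{i:\ j(i)=j,\ Y_i>t}u(X_i,\theta_j)>\lambda n .$$
Different captured labels give disjoint heavy sets. Hence at least $s$ labels are neither captured nor in $D$.

The numbers $p_j=\sum_i\alpha_jf(X_i,\theta_j)/g(X_i)$ add up to $n$. Among the available labels, let $J$ consist of the $k$ with smallest $p_j$. Then $\sum_{j\in J}p_j\le kn/s$, so the set
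$$I'=\Big\{i:\sum_{j\in J}\alpha_jf(X_i,\theta_j)>g(X_i)/2\Big\}$$
has at most $2kn/s$ elements.

For $i\notin I'$ we have $g(X_i)\le2h(X_i)$, and the corresponding term of (3) vanishes. For $i\in I'$ we have $g(X_i)\le2k\,\alpha_{j(i)}f(X_i,\theta_{j(i)})$. If $j(i)\notin J$, this is at most $2k\,h(X_i)$. If $j(i)\in J$, it is at most $2k\,h(X_i)\exp u(X_i,\theta_{j(i)})$, because $h\ge q$.

In the last case the exponent is at most $t$ unless $Y_i>t$. The exponents with $Y_i>t$ add up to at most $k\lambda n$, since no label in $J$ is captured. ∎

PROOF OF THEOREM 3. We first check that eventually $\ell_n(\hat G_n)>-\infty$. In case (a), $G_0\in M_{m_n}$. In case (b), an observation with $q(X_i)=0$ is a heavy set by itself. Adding to $Q$ one atom for each such observation therefore gives a member of $M_{m_n}$ with positive likelihood.

Fix $\delta$, $\lambda$ and the corresponding $t$. Let $k$ be the number of points in the union of the supports of $Q$ and $Q_\delta$. Apply Lemma 2 to $\hat G_n$, written with $m_n$ labels, taking $D$ empty and $I=\{i:X_i\notin B\}$. Use the resulting measure as $H_n$ in Lemma 1. We have deleted $k$ labels and added at most $k$ atoms, so $G_n'\in M_{m_n}$ and (1) applies.

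In case (a), $k=m_0$, and (1) and (3) give
$$\limsup\rho^2(\hat g_n,g_0)\le\omega(\delta)+m_0\lambda+(t+\log m_0)\delta .$$
Let $\delta\to0$ and then $\lambda\to0$, along sequences.

In case (b), $s\to\infty$, so the upper limit is at most $\omega(\delta)+k\lambda$. Here $k$ depends on $\delta$, and we let $\lambda\to0$ first and then $\delta\to0$. ∎

We can now recover convergence in the quotient topology. Take a continuous partition of unity subordinate to the cover used for (2). It shows that $G\mapsto R_G\in L^1(P)$ is a uniform limit of weakly continuous maps on the probability measures on $\bar\Omega$, and so is weakly continuous. If $\rho(\hat g_n,g_0)\to0$, every weak limit point $G$ of $\hat G_n$ thus has $g_G=g_0$ $P$-almost everywhere on each set $B$. It follows that $G$ has no mass at infinity and belongs to
$$C=\{G:g_G=g_0\ \ \mu\text{-a.e.}\}.$$
By compactness, $\hat G_n$ is ultimately in every weak neighborhood of $C$. When $m=1$, or when the weights and component parameters range over a compact set, this is the conclusion of [14].

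Theorem 1 is the case of Theorem 3(a) in which $r_n$ vanishes. Indeed
$$r_n(\lambda,t)\le(\lambda n)^{-1}\sum_{i\le n}Y_i1\{Y_i>t\},$$
and if $EY<\infty$ this is eventually less than one for large $t$. In that case we may take $k=m$ in Lemma 2, which makes $G_n'=G_0$. Only $\ell_n(\hat G_n)\ge\ell_n(G_0)-o(n)$ is then used, so Redner's maximization over a subset is also covered. Theorem 2 is Lemma 1 with $H_n=G_n$.

## 3. Conditions on the envelope

We next bound $r_n$ in terms of the distribution of $Y$. Define
$$\kappa=\sup_{\lambda>0}\ \limsup_{n\to\infty}\frac{E\min(Y/\lambda,\,n)}{m_n}.$$

**THEOREM 4.** *Let Assumptions 1–4 hold, with $G_0$ arbitrary. If $m_n\to\infty$ and $\kappa<1$ for some $Q$, then the estimate of order $m_n$ is strongly consistent. This is so, in particular, in each of the following cases.*

(a) *$m_n\to\infty$ and $m_n/E\min(Y,n)\to\infty$ for some $Q$.*

(b) *$\liminf m_n/n>0$.*

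The unrestricted maximum needs at most $n$ atoms (Lindsay [10]). Part (b) says that any fixed fraction of that number will do.

**LEMMA 3.** *Let $Z_i$ be independent copies of $Z\in[0,\infty]$, with $P(Z>0)>0$. Put $L(y)=E\min(Z,y)$ and $T_n=\sum_{i\le n}\min(Z_i,n)$. Then $\limsup T_n/(nL(n))\le1$ with probability one.*

PROOF. The function $L$ is concave, and $E\min(Z,b)^2=2\int_0^by\,dL(y)$. For $a>1$ and $n_j=\lceil a^j\rceil$,
$$\sum_j\frac{\operatorname{Var}T_{n_j}}{(n_jL(n_j))^2}\le2\int_0^\infty\sum_{j:\,n_j\ge y}\frac{y}{n_jL(n_j)^2}\,dL(y)\le C_a\int_0^\infty\frac{dL(y)}{L(\max(y,1))^2}<\infty .$$
Hence $T_{n_j}/(n_jL(n_j))\to1$ with probability one. For $n_{j-1}<n\le n_j$ we have $T_n\le T_{n_j}$ and $n_jL(n_j)\le(n_j/n)^2nL(n)$. The upper limit is therefore at most $a^2$. Let $a\downarrow1$. ∎

PROOF OF THEOREM 4. Each heavy set contributes at least one to the sum
$$S_n=\sum_{i\le n}\min\Big(\frac{Y_i}{\lambda n},1\Big),\tag{4}$$
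so $r_n(\lambda,0)\le S_n$. Lemma 3 with $Z=Y/\lambda$ gives $\limsup S_n/m_n\le\kappa$; this is trivial if $Y=0$. Thus Theorem 3(b) applies.

Condition (a) gives $\kappa=0$. For (b), note that $n^{-1}E\min(Y/\lambda,n)\to P(q=0)$. This limit is at most $\delta$ when $Q=Q_\delta$, so $\kappa<1$ for small $\delta$. ∎

For a fixed order we restrict the number of extreme observations that one component can fit. Counting observations in small sets is also the device used in [16]. The integral below is the one in Mori's strong law for trimmed sums [11].

**THEOREM 5.** *Let Assumptions 1–4 hold, with $m_0<\infty$ and $Q=G_0$. Suppose that $f(x,\cdot)$ is continuous for every $x$, and that the sets $\{x:f(x,\theta)>cg_0(x)\}$, $\theta\in\Omega$, $c>1$, form a Vapnik–Chervonenkis class. If $r\ge0$ is an integer and*
$$\int_0^\infty y^rP(Y>y)^{r+1}\,dy<\infty,\tag{5}$$
*then the estimate of fixed order $m_0+r$ is strongly consistent.*

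For example, if $P(Y>y)\sim1/(y\log y)$, then Theorem 1 does not apply, but one surplus component is enough.

PROOF. For $y>0$ let $A(\theta,y)=\{x:u(x,\theta)>y\}$, and let $N_n(\theta,y)$ be the number of $i\le n$ with $X_i\in A(\theta,y)$. Markov's inequality gives $P(A(\theta,y))\le e^{-y}$. By continuity it suffices to bound $N_n$ for rational $y$ and for $\theta$ in a countable dense set.

Let $V$ be the dimension of the class. We use two standard facts [5, Chapters 12 and 13]. The class cuts at most $(N+1)^V$ subsets out of $N$ points, and the supremum of $|P_n-P|$ over it exceeds $\varepsilon$ with probability at most $8(n+1)^Ve^{-n\varepsilon^2/32}$. Consequently, eventually,
$$N_n(\theta,y)\le ne^{-y}+n^{2/3}\quad\text{for all }\theta,y.\tag{6}$$
We claim that eventually we also have
$$N_n(\theta,y)\le2V+2\quad\text{for all }\theta\text{ and all }y\ge2\log n.\tag{7}$$

Suppose that a set of the class with probability at most $n^{-2}$ contains at least $2V+3$ of $X_1,\dots,X_n$. With conditional probability at least $1/2$, it contains at most one of $X_{n+1},\dots,X_{n^2}$. Now condition on the $n^2$ observations up to their order. A given subset of size $j$ has all but at most one of its members in the first $n$ positions with probability at most $jn^{-(j-1)}$. Hence (7) fails with probability at most
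$$2(n^2+1)^V(2V+3)n^{-2V-2}=O(n^{-2}),$$
and the claim follows from the Borel–Cantelli lemma.

Write $u=\int_0^\infty1\{u>y\}\,dy$, and split the integral at $z$ and at $2\log n$. For fixed $z,b,t>0$, (6) and (7) give, eventually and for all $\theta$,
$$\sum_{i:\ t<Y_i\le bn}u(X_i,\theta)\le z\,\#\{i\le n:Y_i>t\}+ne^{-z}+2n^{2/3}\log n+(2V+2)bn .$$
Given $\lambda$, choose $z$ large and $b$ small, and then $t$ large, so that the right side is eventually less than $\lambda n$. Every heavy set must then contain an index with $Y_i>bn$. For $2^j<n\le2^{j+1}$ this gives
$$r_n(\lambda,t)\le\#\{i\le2^{j+1}:Y_i>b2^j\}.$$
The right side exceeds $r$ with probability at most $(2^{j+1}P(Y>b2^j))^{r+1}$, which is summable by (5). Theorem 3(a) completes the proof. ∎

We now show that the constant $1$ in Theorem 4 and the integral in Theorem 5 are best possible. The densities used have thin spikes, like those of Bahadur [2] and Ferguson [6]. We arrange that each component can carry only a limited amount of likelihood.

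**THEOREM 6.** *Let $\nu$ be any distribution on $[0,\infty)$ with infinite mean. In each of the cases below there is a family with the following properties: $\Omega$ is a compact subset of the line; $f(x,\cdot)$ is continuous for every $x$; each density is bounded and bounded away from zero; $m_0=1$; and $Y=\log(F/g_0)$ has distribution $\nu$.*

(a) *If $\nu$ and $(m_n)$ give $\kappa>1$, the family can be chosen so that no maximum likelihood estimate of order $m_n$ is consistent, even in probability.*

(b) *If the integral (5) diverges for $\nu$, the family can be chosen to satisfy the other hypotheses of Theorem 5, and so that every maximum likelihood estimate of order $r+1$ fails to converge to $g_0$, with probability one.*

A bounded order gives $\kappa=\infty$ when the mean is infinite. So (a) also shows that the Vapnik–Chervonenkis hypothesis cannot be omitted from Theorem 5. We make no claim when $\kappa=1$.

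PROOF. *The family.* Let $x=(y,v)\in[0,\infty)\times[0,1)$, let $\mu=P$ be the product of $\nu$ and Lebesgue measure, and let $g_0=f(\cdot,\theta_0)=1$. For a constant $0<c\le1/32$, define
$$f_\infty=\begin{cases}1+c,&y>1,\ v<1/2,\\1-c,&y>1,\ v\ge1/2,\\1,&y\le1.\end{cases}$$
Put $a=\|f_\infty-1\|_1>0$ and $\eta=a/4$. Note that $\eta\le c$ and $f_\infty\le e^y$.

Cut each strip $l\le y<l+1$, $l=0,1,\dots$, into $K_l$ *cells*, using equal intervals of $v$. Write $w(A)=\int_Ae^y\,dP$, so that a cell of strip $l$ has $w\le e^{l+1}/K_l$. We shall choose a sequence $A_1,A_2,\dots$ of finite unions of cells such that:

- every cell occurs in the sequence;
- each cell is contained in only finitely many $A_j$;
- $w(A_j)\le\eta$ and $w(A_j)\to0$.

For $A$ in this sequence, let $f_A=e^y$ on $A$ and $f_A=c_Af_\infty$ off $A$. The normalizing constant satisfies $1-w(A)\le c_A\le1$. Assign the parameter $1/j$ to $f_{A_j}$, the parameter $0$ to $f_\infty$, and take $\theta_0=-1$. Then $f_{A_j}\to f_\infty$ pointwise and $F=e^y$. The family therefore has the stated general properties.

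Since $\|f_A-f_\infty\|_1\le2\eta=a/2$, every $G$ with $G\{\theta_0\}<1/2$ satisfies
$$\|g_G-g_0\|_1\ge a/4.\tag{8}$$

Suppose instead that $G\{\theta_0\}\ge1/2$. Say that $G$ *misses* an observation if that observation lies in none of the sets corresponding to atoms of $G$. Let $A$ be a member of the sequence containing missed observations $X_i$, $i\in I$, all with $Y_i\ge3$. Form $G'$ by moving the whole mass of $\theta_0$ to $A$. This does not increase the order.

We have $g_{G'}\ge(1-c)^2g_G$ everywhere. For $i\in I$ we have $g_G(X_i)\le3/2$ and $g_{G'}(X_i)\ge e^{Y_i}/2$. Therefore
$$\ell_n(G')-\ell_n(G)\ge\tfrac12\sum_{i\in I}Y_i-4cn.\tag{9}$$

*Case* (a). Choose $\lambda>0$ and $b>1$ such that $ES_n=E\min(Y/\lambda,n)>bm_n$ for infinitely many $n$, with $S_n$ as in (4). Put $c=\min(\lambda,1)/32$. We have $ES_n\to\infty$ and $\operatorname{Var}S_n\le ES_n$. Starting from $t_1=3$, we can therefore choose increasing integers $n_1,t_2,n_2,t_3,\dots$, in this order, such that
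$$P(S_{n_s}<m_{n_s}+t_s/\lambda)\le2^{-s},\qquad P\big(\max_{i\le n_s}Y_i\ge t_{s+1}\big)\le2^{-s}.$$

A cell in a strip with $t_s\le l<t_{s+1}$ is said to have *level* $s$ and *size* $\min(l/(\lambda n_s),1)$. The sequence $(A_j)$ lists the cells with $l<3$ and then, level by level, all nonempty unions of cells of one level whose total size is at most one. Such a union of level $s$ has at most $\max(1,\lambda n_s)$ cells. Take the $K_l$ so large that $w\le\eta$ for the cells with $l<3$, while at level $s$ every listed union has $w\le\eta/s$ and $K_l\ge2^sn_s^2$.

By the Borel–Cantelli lemma, with probability one the following holds at $n=n_s$ for all large $s$. The observations with $Y_i\ge t_s$ lie in distinct cells of level $s$, and these cells have total size at least $S_n-t_s/\lambda\ge m_n$.

If $G\in M_{m_n}$ and $G\{\theta_0\}\ge1/2$, its other atoms cover cells of level $s$ with total size at most $m_n-1$. So the cells of the missed observations have total size at least one. Among them we can select a collection with total size in $[1/2,1]$: take one cell of size at least $1/2$ if there is one, and otherwise add cells until the total reaches $1/2$.

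The union of these cells is a listed set, and its observations have $\sum Y_i\ge\lambda n/2$. By (9), $\ell_n(G)$ can be increased by at least $\lambda n/8$. Hence the estimate satisfies (8) at $n=n_s$ for all large $s$, with probability one.

*Case* (b). Put $c=1/32$, let $(A_j)$ list the single cells, and take $K_l\ge(l+1)^4e^{l+1}/\eta$. For $c'>1$, the set $\{f_A>c'\}$ has the form $(A\cap\{y>\log c'\})\cup(S\setminus A)$, where $S$ is either empty or $\{y>1,v<1/2\}$. Since the cells are disjoint, these sets, together with the level sets of $f_\infty$ and $g_0$, form a Vapnik–Chervonenkis class.

Let $p_j=P(Y>2^{j+1})$. Divergence of (5) implies $\sum_j(2^jp_j)^{r+1}=\infty$. Consider the independent events that at least $r+1$ of the $Y_i$, $2^j<i\le2^{j+1}$, exceed $2^{j+1}$. For large $j$, their probabilities are at least a positive constant times $\min(1,2^jp_j)^{r+1}$. So with probability one there are infinitely many $n$ for which $r+1$ of $Y_1,\dots,Y_n$ exceed $n$.

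For large $n$ these observations lie in distinct cells. Indeed, the probability that two of $X_1,\dots,X_l$ share a cell of strip $l$ is at most $l^2/K_l$, which is summable. Any $G\in M_{r+1}$ with $G\{\theta_0\}\ge1/2$ therefore misses one of them, and (9) increases its log likelihood by at least $3n/8$. Thus the estimate satisfies (8) infinitely often. ∎

## 4. Applications to normal mixtures and to clustering

Theorem 6 describes the worst family with a given envelope, and a particular family may need fewer components. For heavy-tailed normal location mixtures the required number can be found exactly. Let $\varphi$ be the standard normal density on $R^d$, and let $f(x,\theta)=\varphi(x-\theta)$, $\theta\in R^d$.

**THEOREM 7.** *Suppose that $G_0$ has a density lying between two positive multiples of $(1+|\theta|)^{-d-\tau}$, where $0<\tau<2$, and put*
$$\gamma=\frac{d(2-\tau)}{2(d+\tau)}.$$
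*A maximum likelihood estimate of order $m_n$ is strongly consistent if $m_n/n^\gamma\to\infty$. Otherwise it is not consistent, even in probability.*

For a Cauchy mixing distribution on the line the threshold is $n^{1/4}$. The reassignment step in the first half of the proof is borrowed from the analysis of local search for $k$-median problems [1].

PROOF. The density $g_0$ obeys the same two-sided bound, with other constants.

*Sufficiency.* Put $\beta=(d+\tau)/(d+2)<1$ and $Z_i=(1+|X_i|)^{2\beta}$. Since $\tau/(2\beta)=1-\gamma$, we have $P(Z_i>z)=O(z^{\gamma-1})$. Lemma 3 gives $T_n=\sum_i\min(Z_i,n)=O(n^{1+\gamma})$ with probability one.

Cover the ball of radius $n^{1/(2\beta)}$ by the unit ball and the shells $2^{l-1}<|x|\le2^l$. In the $l$th piece take a $2^{l\beta}$-net with $O(2^{ld(1-\beta)})$ points. The nets have $O(n^{d(1-\beta)/(2\beta)})=O(n^\gamma)$ points in all. Add the observations with $Z_i>n$, of which there are at most $T_n/n$, and call the resulting set $W$.

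Let $w_i$ be a point of $W$ nearest to $X_i$, and put $d_i=|X_i-w_i|$. Then
$$|W|=O(n^\gamma),\qquad\sum_id_i^2\le4T_n=O(n^{1+\gamma}).$$

Let $e_i$ be the distance from $X_i$ to the support of $\hat G_n$, so that $\hat g_n(X_i)\le\varphi(0)e^{-e_i^2/2}$. The uniform distribution on $W$ is eventually in $M_{m_n}$. Comparing likelihoods gives
$$\sum_ie_i^2\le\sum_id_i^2+2n\log|W|+o(n)=O(n^{1+\gamma}).$$

For $w\in W$ let $\pi(w)$ be an atom of $\hat G_n$ nearest to $w$. Then $|w_i-\pi(w_i)|\le d_i+e_i$, and so $|X_i-\pi(w_i)|\le2d_i+e_i$. Take $Q$ to be uniform on $\pi(W)$. For this choice,
$$Y_i\le\log|W|+\tfrac12(2d_i+e_i)^2,\qquad r_n(\lambda,0)\le\frac{\sum_iY_i}{\lambda n}=O(n^\gamma)$$
for each fixed $\lambda$.

Apply Lemma 2 with $t=0$, with $D$ the set of labels of $\pi(W)$, and with $k$ the number of atoms of $Q_\delta$. Here $s=m_n-O(n^\gamma)\to\infty$. The atoms of $Q$ are among those retained, so $H_n$ has at most $m_n-k$ atoms and $G_n'\in M_{m_n}$. Lemma 1 gives
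$$\limsup\rho^2(\hat g_n,g_0)\le\omega(\delta)+k\lambda .$$
Let $\lambda\to0$ and then $\delta\to0$.

*Necessity.* Suppose that $m_n\le An^\gamma$ along a subsequence. For $c>0$ put
$$b=c\sqrt n,\qquad N=\big\lfloor(nb^{-\tau})^{1/(d+\tau)}\big\rfloor .$$
Consider the $N^d$ cubes $2bz+[0,b]^d$, $z\in\{0,\dots,N-1\}^d$. Their mutual distances are at least $b$. For large $n$ each has probability at least $c_1b^d(Nb)^{-d-\tau}\ge c_1/n$, where $c_1>0$ does not depend on $c$.

Each cube thus contains an observation with probability at least $p=1-e^{-c_1}$, and these events have nonpositive covariances. By Chebyshev's inequality, at least $pN^d/2$ cubes are occupied, with probability tending to one.

Since $N^d\sim c^{-\tau d/(d+\tau)}n^\gamma$, we can fix $c$ so small that $pN^d/2>An^\gamma$ for large $n$. After thinning the subsequence, the number of occupied cubes eventually exceeds $m_n$ along it. An atom can be at distance less than $b/2$ from at most one cube. Hence some observation $X_i$ has
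$$\hat g_n(X_i)\le\varphi(0)e^{-c^2n/8}.\tag{10}$$

Fix such a sample path, and suppose that $\rho(\hat g_n,g_0)\to0$ along a further subsequence. Normal location mixtures are identifiable, so $\hat G_n\to G_0$ weakly along it, by Section 2.

Write $x=|x|\xi$ with $|\xi|=1$. If $|\theta|\le1$ and $|\theta'-3\xi|\le1$, then $x\cdot(\theta'-\theta)\ge0$ and $|\theta'|\le4$. Therefore $\varphi(x-\theta')\ge e^{-8}\varphi(x-\theta)$. Each ball $\{|\theta'-3\xi|\le1\}$ contains one of a fixed finite collection of open balls, so its $\hat G_n$-mass is ultimately bounded below, uniformly in $\xi$. It follows that, for some $K$ and all large $n$ in the subsequence,
$$\varphi(x-\theta)\le K\hat g_n(x)\quad\text{for all }x\text{ and all }|\theta|\le1 .$$

Since $G_0$ has a positive density, the number of atoms of $\hat G_n$ in the unit ball tends to infinity. One of them has weight $\alpha=o(1)$. Delete it, multiply the other weights by $1-1/n$, and put the remaining mass at the point $X_i$ of (10).

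The new distribution is in $M_{m_n}$. Its density is at least $(1-1/n)(1-K\alpha)\hat g_n$ everywhere, and at least $\varphi(0)/n$ at $X_i$. Its log likelihood therefore exceeds $\ell_n(\hat G_n)$ by at least $c^2n/8-o(n)$, a contradiction.

So, with probability one, $\rho(\hat g_n,g_0)$ has a positive lower limit along a nonrandom subsequence. ∎

In cluster analysis the order is usually chosen from the data, often by penalizing the number of components. Leroux [9] proved consistency of such estimates under integrability conditions. The following consequence of Pfanzagl's argument, in the form of Lemma 1, shows that those conditions are not needed. It concerns the fitted mixture and does not assert that the selected order converges.

**THEOREM 8.** *Let Assumptions 1–4 hold, and let $0\le a_n=o(n)$. Suppose that $\hat G_n$ maximizes $\ell_n(G)-a_n|\operatorname{supp}G|$ over all finitely supported mixing distributions, up to $o(n)$ with probability one. Then $\hat G_n$ is strongly consistent.*

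PROOF. Some finite mixture has positive likelihood, so $\ell_n(\hat G_n)>-\infty$ eventually. Take $G_n=H_n=\hat G_n$ in Lemma 1. If $Q_\delta$ has $k$ atoms, then $G_n'$ has at most $k$ more atoms than $\hat G_n$, and so
$$\ell_n(\hat G_n)\ge\ell_n(G_n')-ka_n-o(n).$$
The sum in (1) vanishes, and we let $\delta\to0$. ∎

This covers the criteria of Akaike and Schwarz. It applies in particular to the heavy-tailed mixtures of Theorem 7, without knowledge of $\tau$.

## REFERENCES

[1] ARYA, V., GARG, N., KHANDEKAR, R., MEYERSON, A., MUNAGALA, K. and PANDIT, V. (2004). Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.* **33** 544–562.

[2] BAHADUR, R. R. (1958). Examples of inconsistency of maximum likelihood estimates. *Sankhyā* **20** 207–210.

[3] BLANCHARD, M., JAFFE, A. Q. and ZHIVOTOVSKIY, N. (2025). Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226.

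[4] CHEN, J. (2017). Consistency of the MLE under mixture models. *Statist. Sci.* **32** 47–63.

[5] DEVROYE, L., GYÖRFI, L. and LUGOSI, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

[6] FERGUSON, T. S. (1982). An inconsistent maximum likelihood estimate. *J. Amer. Statist. Assoc.* **77** 831–834.

[7] HENNIG, C. (2004). Breakdown points for maximum likelihood estimators of location-scale mixtures. *Ann. Statist.* **32** 1313–1340.

[8] KIEFER, J. and WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

[9] LEROUX, B. G. (1992). Consistent estimation of a mixing distribution. *Ann. Statist.* **20** 1350–1360.

[10] LINDSAY, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

[11] MORI, T. (1976). The strong law of large numbers when extreme terms are excluded from sums. *Z. Wahrsch. Verw. Gebiete* **36** 189–194.

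[12] PERLMAN, M. D. (1972). On the strong consistency of approximate maximum likelihood estimators. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 263–281.

[13] PFANZAGL, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19** 137–158.

[14] REDNER, R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Ann. Statist.* **9** 225–228.

[15] REVERBEL, M. and SEGERS, J. (2026). Unrestricted conditional maximum likelihood estimation for a Fréchet regression model. arXiv:2609.14607.

[16] TANAKA, K. and TAKEMURA, A. (2006). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small. *Bernoulli* **12** 1003–1017.

[17] WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.
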